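# Inverse Reinforcement Learning for Linear Bandits with Designed Action Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In the inverse linear bandit problem, an observer watches a low-regret demonstrator for $T$ steps and estimates the reward parameter $\theta\in\mathbb R^d$. We ask how far the error can be reduced when the observer designs the action sets over $r$ rounds. We assume Gaussian noise, actions in the unit ball and $1/2\le\|\theta\|\le1$, and the observer is not told the optimal reward. For fixed $r<d$, one demonstration per round and regret $\sqrt T\log T$, the best error is
$$T^{-(1-2^{-r})/2+o(1)}.$$
The eliminations of Phased Elimination on successively flattened ellipsoids attain this rate. The lower bound covers all compact action sets and all demonstrators, even if the rewards are visible. For $d^2\ll T\le 2^{2^{d/2}}$, a regret budget of order $d\sqrt T$ and confidence $1-e^{-2d}$, we show that $\log_2\log_2(T/d^2)\pm O(1)$ such rounds are necessary and sufficient for error $O(d/\sqrt T)$. For demonstrators that ignore a constant shift of the rewards, we also find the exact exponent for estimating the direction of $\theta$, for any fixed $d$ and $r$ and polynomially many demonstrations per round.

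## 1 Introduction

Inverse Reinforcement Learning (IRL) infers a reward from behavior. An optimal agent reveals only its best action, but an agent that is still learning also reveals how bad the other actions are. Guo et al. [2022] quantified this for multi-armed bandits. Guha et al. [n.d.] studied Phased Elimination in linear bandits and stated an error rate of $\sqrt{d/T}$, given the optimal reward. Their conference version states the rate $T^{-(\omega-1)/(2\omega)}$, where $\omega$ depends on the geometry of the action set [Guha et al., 2024].

These results suggest that a well-chosen action set might give a rate near $T^{-1/2}$. The difficulty is that the geometry matters near the optimal arm, whose location is unknown. We therefore let the observer choose any action sets she likes and revise them after each round of demonstrations. When there are fewer demonstrations than dimensions, the best exponents turn out to be $1/4,3/8,7/16,\dots$. In the notation above, each round doubles $\omega$, and no design does better.

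Trade-offs between regret and estimation are known for a single, given action set. Rusmevichientong and Tsitsiklis [2010] relate the two on the sphere using a Gaussian prior, a device we also use. Banerjee et al. [2023] and Güçlü and Bose [2024] treat curved action sets. Ma et al. [2026] give a general bound through perturbation families. On the unit ball, they show that the optimal product of root regret and confidence interval length has order $\sqrt d$, which corresponds to our first round. Our lower bound needs no curvature assumption and holds for adaptively chosen sequences of action sets.

Environment design for IRL has been studied for experts who already know their reward [Amin et al., 2017, Buening et al., 2024]. Doubly logarithmic round counts are familiar from batched bandits [Perchet et al., 2016, Gao et al., 2019]. There the player has limited adaptivity. Here the player is fully adaptive, and only the revisions of the action set are limited.

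**Contributions** Section 2 defines the model. Section 3 shows what Phased Elimination reveals on a sphere, and Section 4 turns this into a design and an estimator (Theorem 1). Section 5 gives our main result, a lower bound for every design (Theorem 2). Section 6 identifies where the two bounds match. Proofs are in the appendices.

## 2 Preliminary

We first fix notation and the forward problem, and then describe the observer.

### 2.1 Technical Terminology

Throughout, $d\ge2$, $\|\cdot\|$ is the Euclidean norm, $B$ is the closed unit ball, and $\|x\|_H^2=x^\top Hx$. The parameter lies in $\Theta=\{\theta:1/2\le\|\theta\|\le1\}$, so absolute and relative errors agree within a factor of two. A *$\gamma$-net* is a finite subset of the unit sphere that comes within distance $\gamma$ of every point of the sphere.

### 2.2 Linear Stochastic Bandits

An action set is a nonempty compact set $\mathbb A\subseteq B$. In a *demonstration*, an algorithm that is not told $\theta$ plays $A_1,\dots,A_T\in\mathbb A$. Its reward at time $t$ is $\langle A_t,\theta\rangle$ plus independent $N(0,1)$ noise. The gap of an arm is $\Delta(A)=\max_{A'\in\mathbb A}\langle A'-A,\theta\rangle$. The *regret* is the random variable $\sum_t\Delta(A_t)$.

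### 2.3 Phased Elimination

The *plain* version gives arm $A$ the feature vector $A$. The version *with intercept* gives it $(1,A)$. Both have a confidence parameter $\Lambda=\log(1/\delta)$.

**Algorithm 1 (Phased Elimination).** Set $\mathbb A_1=\mathbb A$. For $l=1,2,\dots$, until $T$ actions have been played:

1. Let $\epsilon_l=2^{-l}$, and let $g_l$ be the dimension of the span of the features of $\mathbb A_l$.
2. Choose a G-optimal design $\pi_l$ on $\mathbb A_l$ supported on at most $g_l(g_l+1)/2$ arms.
3. Play each arm $\lceil\pi_l(A)g_l\Lambda/\epsilon_l^2\rceil$ times, and fit least squares to this phase's data.
4. Let $\mathbb A_{l+1}$ consist of the arms of $\mathbb A_l$ whose fitted reward is within $2\epsilon_l$ of the largest fitted reward in $\mathbb A_l$.

By the Kiefer–Wolfowitz theorem, such a design exists, and its second moment matrix $V$ satisfies $\|x\|_{V^{-1}}^2\le g_l$ for every active feature $x$ [Lattimore and Szepesvári, 2020, Theorem 21.1]. Inverses are taken on the span. Thus every active arm's fitted reward has standard deviation at most $\epsilon_l/\sqrt\Lambda$, conditionally on earlier phases.

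### 2.4 Inverse Reinforcement Learning with Designed Action Sets

The *transcript* of a demonstration consists of its actions and anything else the demonstrator discloses. For Phased Elimination it includes the active sets but no rewards, as in Guha et al. [n.d.].

**Definition 1.** *An $(r,n)$-protocol has $r$ rounds. In each round the observer chooses $n$ action sets and a demonstrator algorithm for each, using earlier transcripts and private randomness. She then sees the $n$ new transcripts. After round $r$ she estimates $\theta$ or its direction $\theta/\|\theta\|$.*

Unlike Guha et al., we do not give the observer the exact optimal reward. For a designed singleton $\{A\}$, that would be a noiseless measurement of $\langle A,\theta\rangle$ that needs no demonstrator.

**Definition 2.** *A demonstrator is baseline-invariant if adding one constant to all its rewards leaves its transcript unchanged.*

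Examples include Phased Elimination with intercept and, on finitely many arms, the usual UCB and successive elimination rules.

## 3 Properties of Phased Elimination

The results of this section hold for both versions unless stated otherwise. Assume $\Lambda\ge2d$ and $T\ge768d\Lambda$. Let $L$ be the largest integer with $3d\Lambda4^L\le T$, and put
$$\epsilon=\epsilon_L,\qquad \tau=\frac{d\epsilon}{n\Lambda}.$$
Then
$$\sqrt{3d\Lambda/T}\le\epsilon\le\sqrt{12d\Lambda/T}\le1/8,\qquad \tau\le\epsilon.\tag{1}$$

Given earlier phases, the least squares error of a phase is a centered Gaussian vector. Call the phase *accurate* if every linear functional of this vector has absolute value at most $\sqrt\Lambda/100$ times its standard deviation. The first lemma is the standard analysis of the algorithm.

**Lemma 1. Active Sets and Regret** *Phase $L$ is completed by time $T$. Each phase $l\le L$ is inaccurate with probability at most $2^{(d+1)/2}e^{-\Lambda/40000}$. If phases $1,\dots,l$ are accurate, then*
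$$\{A\in\mathbb A:\Delta(A)\le\tfrac32\epsilon_l\}\subseteq\mathbb A_{l+1}\subseteq\{A\in\mathbb A:\Delta(A)\le\tfrac52\epsilon_l\}.$$
*If phases $1,\dots,L$ are accurate, the regret is at most $21\sqrt{d\Lambda T}$.*

Fix a $\gamma$-net $\mathcal N$ with $\gamma\le\epsilon^2/(100\sqrt{n\Lambda})$. In the next three lemmas the action set is $\mathcal N$, and the parameter is $\phi=su$ with $\|u\|=1$ and $4\epsilon\le s\le1$. A small $s$ leaves a wide cap of active arms, which improves estimation orthogonal to $u$.

**Lemma 2. Estimation on a Cap** *Condition on phases $1,\dots,L-1$ and suppose they are accurate. Then the fitted slope $\hat\phi$ of phase $L$ is unique. The standard deviation $\sigma(v)$ of $\langle v,\hat\phi\rangle$ satisfies*
$$\sigma(v)\le\sqrt{2s\epsilon/\Lambda}\ \text{ for unit }v\perp u,\qquad \sigma(u)\le2s/\sqrt\Lambda.$$
*In the plain version, $\sigma(u)\le2\epsilon/\sqrt\Lambda$.*

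The survivors nearly determine $\hat\phi$. Choose a unit vector $c$ minimizing $\tilde\alpha=\max_{x\in\mathbb A_{L+1}}\|x-c\|$, and define the *readout*
$$\tilde\phi=4\epsilon c/\tilde\alpha^2.\tag{2}$$

**Lemma 3. Reading the Survivors** *If phases $1,\dots,L$ are accurate, then $\|\hat\phi-\phi\|\le0.03s$ and $\|\tilde\phi-\hat\phi\|\le7\gamma/\epsilon$.*

**Lemma 4. Averaging** *Write the average of the readouts of $n$ independent demonstrations as $\bar\phi=\lambda\phi+\xi$ with $\xi\perp\phi$. Let $m\ge1$. Outside an event of probability $2e^{-3dm}$, either some phase $l\le L$ is inaccurate or*
$$\|\bar\phi-\phi\|\le s/25,\qquad\|\xi\|\le6\sqrt{ms\tau},$$
*and, in the plain version, $|\lambda-1|s\le9\sqrt{m\tau\epsilon}$.*

## 4 The Inverse Estimator

Suppose a unit vector $v$ approximates the direction of $\theta$ within about $w$. If we flatten the sphere to thickness $w$ along $v$, all rewards have order at most $w$, while the orthogonal directions keep their full length. Exploring those directions becomes cheap.

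**Lemma 5. Flattening** *Let $\theta\in\Theta$, $u^*=\theta/\|\theta\|$ and $0<w\le1$. Let $v$ be a unit vector with $\|v-u^*\|\le2w$. Put $M=I-(1-w)vv^\top$ and $\phi=M\theta$. Then $w/2\le\|\phi\|\le\min\{1,3w\}$. If $\bar\phi=\lambda\phi+\xi$ with $\xi\perp\phi$ and $\|\bar\phi-\phi\|\le\|\phi\|/25$, then*
$$\left\|\frac{M^{-1}\bar\phi}{\|M^{-1}\bar\phi\|}-u^*\right\|\le9\|\xi\|.$$

Lemmas 4 and 5 improve an error of $w$ to about $\sqrt{\tau w}$. The protocol repeats this step.

**Algorithm 2 (Successive Flattening).** Set $v_0=e_1$ and $w_0=1$. For $j=1,\dots,r$:

1. Let $M_j=I-(1-w_{j-1})v_{j-1}v_{j-1}^\top$. Observe $n$ runs of Algorithm 1 on $M_j\mathcal N$.
2. Map each set of phase-$L$ survivors back to $\mathcal N$. Let $\bar\phi_j$ be the average of their readouts (2).
3. Set $v_j=M_j^{-1}\bar\phi_j/\|M_j^{-1}\bar\phi_j\|$ and
$$w_j=\min\Big\{1,\max\big\{8\epsilon,\ 50\sqrt{2^{r-j}\tau w_{j-1}}\big\}\Big\}.$$

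Return the direction $v_r$ and the estimate $\hat\theta=\|\bar\phi_1\|v_r$. Any vector that is undefined is replaced by $e_1$.

**Theorem 1. Accuracy after $r$ Rounds** *There are universal constants $C_0,C$ with the following property. Suppose $\Lambda\ge C_0(d+\log(rn\log T))$ and $T\ge C_0d\Lambda$, and put $R=21\sqrt{d\Lambda T}$. For every $\theta\in\Theta$, with probability at least $1-e^{-2d}$, every demonstration in Algorithm 2 has regret at most $R$ and*
$$\left\|v_r-\frac\theta{\|\theta\|}\right\|\le C\left[\left(\frac{d^2}{nR}\right)^{1-2^{-r}}+\frac d{\sqrt{nT}}\right].$$
*In the plain version, $\|\hat\theta-\theta\|$ obeys the same bound on the same event.*

The action sets are finite but have size exponential in $d$. We make no claim of computational efficiency.

## 5 Information-Theoretic Lower Bound

A competing design could use facets, corners or structure at many scales. We show that no action set is likely to be much flatter at $\theta$ than the current uncertainty about $\theta$ permits.

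Let $W$ be a nonzero subspace with orthogonal projection $P$, and let $K$ be positive definite on $W$. In our application, $K$ is a posterior precision.

**Definition 3.** *The flatness of $\mathbb A$ at $\theta$, relative to $K$, is the least $Y\ge0$ for which an optimal arm $A^*$ satisfies*
$$\|P(A-A^*)\|_{K^{-1/2}}^2\le2\sqrt d\,Y\,\Delta(A)\qquad\text{for all }A\in\mathbb A.$$
*We set $Y=\infty$ if no finite value works.*

**Lemma 6. Flatness at a Random Parameter** *Let $\theta=\bar\theta+Z$, where $\bar\theta$ is fixed and $Z\sim N(0,K^{-1})$ on $W$. For every action set and every $y\ge1/d$,*
$$\Pr(Y\le y)\ge e^{-3/(2y)}.$$

The proof is a Gaussian, anisotropic form of the contact set argument behind Jensen's lemma [Crandall et al., 1992, Lemma A.3]. To handle several action sets, we add the truncation argument of Stein and Weiss [1969].

**Lemma 7. Several Action Sets** *In the setting of Lemma 6, let $Y_1,\dots,Y_n$ be the flatnesses of $n$ action sets. If $0<q\le1$, or if $n=1$ and $0<q\le d$, then*
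$$\Pr\Big(\sum_iY_i\le8n\log(en)/q\Big)\ge e^{-q}.$$

We measure the observer's knowledge by the potential $\Phi(K)=\operatorname{tr}K^{1/2}$. This choice lets us iterate even when the posterior is badly conditioned. For a demonstration, write
$$\bar A=\frac1T\sum_tA_t,\qquad S=\sum_t(A_t-\bar A)(A_t-\bar A)^\top.$$

**Lemma 8. One Round of Learning** *Suppose $n$ demonstrations each have regret at most $R$, on action sets of finite flatness $Y_1,\dots,Y_n$ relative to $K$. Let $K'$ be positive definite on a subspace $W'\subseteq W$, with $K'\le2K+\sum_iS_i$ as quadratic forms on $W'$. Then*
$$\Phi(K')^2\le2\Phi(K)\Big(\Phi(K)+\sqrt d\,R\sum_iY_i\Big).$$

Iterating this inequality gives the lower bound.

**Theorem 2. No Design Is Faster** *Consider any $(r,n)$-protocol in either of the following settings.*

*(a) The demonstrators are arbitrary and may disclose all rewards, $rn<d$, and the error is $\|\hat\theta-\theta\|$. Put $k=d-rn$.*

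*(b) The demonstrators are baseline-invariant, $r$ and $n$ are unrestricted, and the error is $\big\|\hat u-\theta/\|\theta\|\big\|$ for a direction estimate $\hat u$. Put $k=d-1$.*

*Let $\beta=1$, or let $n=1$ and $1\le\beta\le d$. Suppose that*
$$\rho:=\frac{n\log(en)\,R}{\beta d}\ge4^{2^r}.$$
*Then for some $\theta\in\Theta$, with probability at least $e^{-\beta}/4$, either a demonstration has regret greater than $R$ or the error exceeds*
$$\mathcal E=2^{-11}\left(\frac kd\right)^{3/2}\max\left\{\rho^{-(1-2^{-r})},\ \frac d{\sqrt{d^2+rnT}}\right\}.$$

Part (b) depends on the rewards being hidden. With visible rewards, $d$ singleton action sets give a root-$T$ rate at zero regret. The restriction $rn<d$ in part (a) is also necessary, even when the observer sees only eliminations.

**Proposition 1.** *Under the hypotheses of Theorem 1 with $r=1$ and $n=d$, run plain Phased Elimination on each coordinate segment $[-e_i,e_i]$. With probability at least $1-e^{-2d}$, all regrets are at most $R$ and the active sets determine $\theta$ within $5d\sqrt{\Lambda/T}$.*

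## 6 Optimal Rates

The *best error* at budget $R$ and confidence $p$ is the infimum of the error bounds that some protocol can guarantee. The guarantee must hold for every $\theta\in\Theta$ with probability at least $p$, jointly with regret at most $R$ in every demonstration.

**Corollary 1. Fixed Dimension** *Fix $d$ and $r$. Take budget $\sqrt T\log T$ and confidence $0.95$, and let $T\to\infty$.*

1. *With $n=1$, the best error for $\theta$ is $T^{-(1-2^{-r})/2+o(1)}$ if $r<d$. It is at most $T^{-1/2+o(1)}$ if $r\ge d$.*
2. *With baseline-invariant demonstrators and $n=\lceil T^a\rceil$ for fixed $a\ge0$, the best error for the direction is*
$$T^{-\min\{(a+1/2)(1-2^{-r}),\ (a+1)/2\}+o(1)}.$$

In the second setting, with $a>0$, the parametric exponent $(a+1)/2$ is reached exactly when $2^r\ge2+1/a$. In particular, one round never suffices.

**Corollary 2. High Dimension** *There is a universal constant $C_1$ such that the following holds. Suppose $C_1d^2\le T\le2^{2^{d/2}}$. Take $n=1$, budget $C_1d\sqrt T$ and confidence $1-e^{-2d}$, and put $r^*=\log_2\log_2(T/d^2)$. For $1\le r\le r^*-2$, the best error for $\theta$ is within universal constant factors of*
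$$\big(d/\sqrt T\big)^{1-2^{-r}}.$$
*For any sufficiently large constant $C'$, the number of rounds needed for error $C'd/\sqrt T$ is $r^*\pm O(1)$, where the additive constant depends only on $C'$.*

We prove the sharp dependence on $d$ only at this high confidence. At constant confidence, our bounds leave a gap polynomial in $d$.

## References

K. Amin, N. Jiang, and S. Singh. Repeated inverse reinforcement learning. *NeurIPS*, 2017.

D. Banerjee, A. Ghosh, S. R. Chowdhury, and A. Gopalan. Exploration in linear bandits with rich action sets and its implications for inference. *AISTATS*, 2023.

T. Kleine Buening, V. Villin, and C. Dimitrakakis. Environment design for inverse reinforcement learning. *ICML*, 2024.

M. G. Crandall, H. Ishii, and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. *Bulletin of the AMS*, 27, 1992.

Z. Gao, Y. Han, Z. Ren, and Z. Zhou. Batched multi-armed bandits problem. *NeurIPS*, 2019.

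A. Güçlü and S. Bose. Tangential randomization in linear bandits (TRAiL): Guaranteed inference and regret bounds. arXiv:2411.12154, 2024.

E. Guha, J. James, K. Acharya, V. Muthukumar, and A. Pananjady. Inverse reinforcement learning for Phased Elimination of linear stochastic bandits. Preprint, n.d.

E. Guha, J. James, K. Acharya, V. Muthukumar, and A. Pananjady. One shot inverse reinforcement learning for stochastic linear bandits. *UAI*, 2024.

W. Guo, K. K. Agrawal, A. Grover, V. Muthukumar, and A. Pananjady. Learning from an exploring demonstrator: Optimal reward estimation for bandits. *AISTATS*, 2022.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

W. Ma, T. T. Cai, and Y. Wei. Optimal regret–inference tradeoffs in bandits: A geometric characterization. arXiv:2612.06557, 2026.

V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 44, 2016.

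P. Rusmevichientong and J. N. Tsitsiklis. Linearly parameterized bandits. *Mathematics of Operations Research*, 35, 2010.

E. M. Stein and N. J. Weiss. On the convergence of Poisson integrals. *Transactions of the AMS*, 140, 1969.

## A Notation Help

| Symbol | Meaning |
|---|---|
| $r,\ n$ | Number of rounds, demonstrations per round |
| $T,\ R$ | Length and regret budget of one demonstration |
| $\Lambda,\ \epsilon$ | Confidence parameter, accuracy of phase $L$ |
| $\tau$ | $d\epsilon/(n\Lambda)$ |
| $w_j$ | Thickness of the ellipsoid in round $j+1$ |
| $Y$ | Flatness of an action set |
| $\Phi(K)$ | $\operatorname{tr}K^{1/2}$ |

## B Technical Lemmas

Markov's inequality applied to $e^{\chi_g^2/4}$ gives
$$\Pr(\chi_g^2>x)\le2^{g/2}e^{-x/4}.\tag{3}$$

**Lemma 9.** *A Gaussian vector with precision $K$ in dimension $g\ge1$ lies in any given ball of radius $g^{3/2}/(4\Phi(K))$ with probability at most $1/2$.*

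*Proof.* By the arithmetic–geometric mean inequality, the density is at most $(2\pi)^{-g/2}(\Phi(K)/g)^g$. The unit ball has volume at most $(2\pi e/g)^{g/2}$. The probability is therefore at most $(\sqrt e/4)^g\le1/2$. □

## C Phased Elimination Properties

### C.1 Proof of Lemma 1

Phase $l$ lasts at most $(d+1)\Lambda4^l+(d+1)(d+2)/2\le2d\Lambda4^l$ steps. The first $L$ phases therefore last at most $3d\Lambda4^L\le T$ steps. Accuracy is the event that a $\chi^2_{g_l}$ variable is at most $\Lambda/10^4$, so (3) gives the probability bound.

In an accurate phase, every active arm's fitted reward is within $\epsilon_l/100$ of its mean. If an optimal arm is active, every estimated gap is then within $\epsilon_l/50$ of the true gap. Both inclusions follow by induction on $l$.

Arms played in phase $l\le L$ have gap at most $5\epsilon_l$. This includes $l=1$, since all gaps are at most $2$. By (1), the regret is at most
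$$\sum_{l\le L}10d\Lambda2^l+\tfrac52\epsilon T\le20d\Lambda/\epsilon+\tfrac52\epsilon T\le21\sqrt{d\Lambda T}.\qquad\square$$

### C.2 Proof of Lemma 2

Put $h=2\epsilon/s\in[2\epsilon,1/2]$, and note that $\gamma\le\epsilon/100\le h/200$. First let $\sigma$ be any seminorm with $\sigma(x-x')\le\kappa$ for all $x,x'\in\mathbb A_L$. Write $\sigma_*=\max_{\|z\|=1}\sigma(z)$ and $\kappa'=\kappa+2\gamma\sigma_*$.

For a unit vector $v\perp u$, set $x_\pm=(1-h)u\pm\sqrt{2h-h^2}\,v$. The net points nearest to $u,x_+,x_-$ have gap at most $2\epsilon+\gamma\le3\epsilon$, so they are active by Lemma 1. Hence the pairwise $\sigma$-distances among $u,x_+,x_-$ are at most $\kappa'$. This gives
$$\sigma(v)\le\frac{\kappa'}{2\sqrt h},\qquad\sigma(u)\le\frac{\kappa'}h,\qquad\sigma_*\le\frac{2\kappa'}h.$$
Consequently $\kappa'\le\kappa+4\gamma\kappa'/h$, and so $\kappa'\le2\kappa$.

Take $\sigma$ to be the distance to the span of $\mathbb A_L-\mathbb A_L$, with $\kappa=0$. We find that $\mathbb A_L$ affinely spans $\mathbb R^d$, so $\hat\phi$ is unique.

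Now take $\sigma$ to be the standard deviation, with $\kappa=2\epsilon/\sqrt\Lambda$. This gives the first two bounds and $\sigma_*\le4s/\sqrt\Lambda$. In the plain version, the active net point nearest to $u$ also gives $\sigma(u)\le\epsilon/\sqrt\Lambda+\gamma\sigma_*\le2\epsilon/\sqrt\Lambda$. □

### C.3 Proof of Lemma 3

Keep $h=2\epsilon/s$. By accuracy and Lemma 2, the component of $\hat\phi-\phi$ along $u$ has length at most $s/50$. The orthogonal component has length at most $s\sqrt h/100$. This proves the first claim. Writing $\hat\phi=\hat s\hat u$ with $\|\hat u\|=1$, it also gives
$$0.98s\le\hat s\le1.03s,\qquad\|\hat u-u\|\le\sqrt h/98.$$

Since $\Delta(x)\le s\|x-u\|^2/2$, all net points within $\sqrt{3h}$ of $u$ lie in $\mathbb A_L$. In particular, $\zeta=\min_{x\in\mathbb A_L}\|x-\hat u\|\le\gamma$. An active $x$ survives exactly when
$$\|x-\hat u\|^2\le\alpha^2:=4\epsilon/\hat s+\zeta^2.$$
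We have $\alpha^2\le2.05h$, so $\alpha+\|\hat u-u\|\le\sqrt{3h}$. Thus $\mathbb A_{L+1}$ consists of all net points within $\alpha$ of $\hat u$.

Let $a$ and $\tilde a$ be the angular radii corresponding to $\alpha$ and $\tilde\alpha$. Then $\tilde a\le a$ and $2\gamma\le a<\pi/2$. Every unit vector within angle $a-2\gamma$ of $\hat u$ is within angle $2\gamma$ of a survivor, and hence within angle $\tilde a+2\gamma$ of $c$.

Apply this first to $\hat u$, which shows that $\angle(c,\hat u)+a-2\gamma<\pi$. Then apply it to the point at angle $a-2\gamma$ from $\hat u$ directly away from $c$. We obtain
$$\angle(c,\hat u)+(a-\tilde a)\le4\gamma.$$
Hence $\|c-\hat u\|\le4\gamma$ and $0\le\alpha-\tilde\alpha\le4\gamma$.

It follows that $|\tilde\alpha^2-4\epsilon/\hat s|\le9\gamma$, a relative error of at most $2.4\gamma/\epsilon\le0.024$. Therefore
$$\|\tilde\phi-\hat\phi\|\le2.6\gamma/\epsilon+4\gamma\hat s\le7\gamma/\epsilon.\qquad\square$$

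### C.4 Proof of Lemma 4

Condition on the first $L-1$ phases of all runs, and suppose they are accurate. The average of the $n$ errors $\hat\phi-\phi$ is a centered Gaussian vector. It obeys the bounds of Lemma 2 divided by $\sqrt n$.

Apply (3) twice with $x=16dm$. Outside probability $2e^{-3dm}$, the component orthogonal to $u$ has length at most $\sqrt{32ms\tau}$. In the plain version, the component along $u$ also has length at most $8\sqrt{m\tau\epsilon}$.

If phase $L$ is accurate in every run, passing to the readouts changes the average by at most
$$7\gamma/\epsilon\le0.07\epsilon/\sqrt{n\Lambda}\le\min\{s/100,\ 0.07\sqrt{\tau\epsilon}\}.$$
Together with the first claim of Lemma 3 and $\epsilon\le s$, this gives all three bounds. □

## D Inverse Estimator Properties

### D.1 Proof of Lemma 5

The eigenvalues of $M$ lie in $[w,1]$, and $\|Mu^*\|\le\|Mv\|+2w=3w$. This bounds $\|\phi\|$. Next,
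$$M^{-1}\bar\phi=\lambda\theta+\xi+(w^{-1}-1)\langle v,\xi\rangle v.$$
The component of $v$ orthogonal to $u^*$ has length at most $2w$. So the component of $M^{-1}\bar\phi$ orthogonal to $u^*$ has length at most $3\|\xi\|$.

Since $\lambda\ge0.96$ and $\|\xi\|\le0.12w$, the component along $u^*$ is at least $\lambda/2-\|\xi\|/w\ge1/3$. The angle to $u^*$ therefore has tangent at most $9\|\xi\|$, and this tangent bounds the distance. □

### D.2 Proof of Theorem 1

For large $C_0$, Lemma 1 shows that all $rnL$ phases are accurate outside probability $e^{-3d}$. On that event the regret bounds hold.

G-optimality and fitted rewards are invariant under invertible linear changes of features. A run on $M_j\mathcal N$ with parameter $\theta$ is therefore a run on $\mathcal N$ with parameter $M_j\theta$.

We maintain the invariant $\|v_j-u^*\|\le2w_j$, which is automatic when $w_j=1$. Suppose it holds before round $j$. Since $w_{j-1}\ge8\epsilon$, Lemma 5 gives $4\epsilon\le\|M_j\theta\|\le\min\{1,3w_{j-1}\}$. Apply Lemma 4 with $m=2^{r-j}$, conditionally on earlier rounds, and then Lemma 5. Outside the exceptional events,
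$$\|v_j-u^*\|\le100\sqrt{2^{r-j}\tau w_{j-1}}.\tag{4}$$
This preserves the invariant. We also apply Lemma 4 to round 1 with $m=1$. The total failure probability is at most
$$e^{-3d}+2e^{-3d}+\sum_{i\ge0}2e^{-3d2^i}\le6e^{-3d}\le e^{-2d}.$$

Since $\tau\le\epsilon$, induction on the definition of $w_j$ gives
$$w_j\le5000\cdot2^{r-j}\max\{\tau^{1-2^{-j}},\epsilon\}.$$
Substituting this into (4) with $j=r$ yields
$$\|v_r-u^*\|\le10^4\max\{\tau^{1-2^{-r}},\sqrt{\tau\epsilon}\}.$$
By (1), $\tau\le73d^2/(nR)$ and $\sqrt{\tau\epsilon}\le\sqrt{12}\,d/\sqrt{nT}$. This proves the bound on the direction.

In round 1 we have $M_1=I$. Write $\bar\phi_1=\lambda\theta+\xi$ with $\xi\perp\theta$, and put $s=\|\theta\|$. In the plain version,
$$\big|\|\bar\phi_1\|-s\big|\le|\lambda-1|s+\frac{\|\xi\|^2}{2\lambda s}\le9\sqrt{\tau\epsilon}+19\tau\le28\sqrt{\tau\epsilon}.$$
Hence $\|\hat\theta-\theta\|\le28\sqrt{\tau\epsilon}+\|v_r-u^*\|$. □

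### D.3 Proof of Proposition 1

As above, phases $1,\dots,L$ of all runs are accurate outside probability $e^{-3d}$, and the regret bounds then hold. The active sets on segment $i$ are intervals. If $\mathbb A_{L+1}$ is the whole segment, Lemma 1 gives $|\theta_i|\le5\epsilon/4$, and we estimate $\theta_i$ by zero.

Otherwise phase $L$ removed some arms. Indeed, either $\mathbb A_L$ was the whole segment, or it contained an arm of gap $3\epsilon$. The surviving interval therefore has length $2\epsilon/|\hat\theta_i|$, where $\hat\theta_i$ is the fitted slope. It contains the optimal endpoint and not the other one, which reveals the sign of $\theta_i$. Accuracy at that endpoint gives $|\hat\theta_i-\theta_i|\le\epsilon/100$.

The total error is at most $5\sqrt d\,\epsilon/4\le5d\sqrt{\Lambda/T}$. □

## E Proof of Theorem 2

### E.1 Proof of Lemma 6

Put $\eta=1/(y\sqrt d)$ and $H=\eta K^{-1/2}$. For $x\in W$, let $A_x$ be any maximizer over $\mathbb A$ of
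$$\langle A,\bar\theta+x\rangle+\tfrac12\|PA\|_H^2,$$
and put $z=x+HPA_x$. Let $G$ be the set of all points $z$ obtained from some $x$ and some maximizer. It is closed, because $\mathbb A$ is compact.

For every $A\in\mathbb A$, maximality gives
$$\begin{aligned}\langle A_x-A,\bar\theta+z\rangle&\ge\tfrac12\|PA\|_H^2-\tfrac12\|PA_x\|_H^2+\langle P(A_x-A),HPA_x\rangle\\&=\tfrac12\|P(A-A_x)\|_H^2.\end{aligned}$$
So $A_x$ is optimal at $\bar\theta+z$, and the flatness there is at most $y$. It remains to bound $\Pr(Z\in G)$.

For two pairs $(x,z)$ and $(x',z')$, adding the two maximality inequalities gives $\langle A_x-A_{x'},x-x'\rangle\ge0$. Expanding the square then gives
$$\|z-z'\|_{H^{-1}}\ge\|x-x'\|_{H^{-1}}.$$
Thus $\psi:z\mapsto x$ is a well-defined surjection from $G$ onto $W$, and it is 1-Lipschitz in a Euclidean norm. Such a map does not increase volume. Hence $\int_Gf(\psi(z))\,dz\ge\int_Wf(x)\,dx$ for every Borel function $f\ge0$.

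Let $p$ be the density of $Z$. Since $K^{1/2}z=K^{1/2}x+\eta PA_x$ and $\|PA_x\|\le1$,
$$p(z)\ge p(x)\exp\big(-\eta\|K^{1/2}x\|-\eta^2/2\big).$$
Integrate, and use convexity of the exponential and $\mathbb E\|K^{1/2}Z\|\le\sqrt d$. This gives
$$\Pr(Z\in G)\ge e^{-\eta\sqrt d-\eta^2/2}=e^{-1/y-1/(2dy^2)}\ge e^{-3/(2y)}.\qquad\square$$

### E.2 Proof of Lemma 7

For $n=1$, take $y=8/q$ in Lemma 6. Now suppose $q\le1$. Lemma 6 implies $\Pr(Y_i>y)\le3/(2y)$ for all $y>0$, the bound being trivial for $y<1/d$.

Put $y_0=8n\log(en)/q$ and $Y_i'=(\min\{Y_i,y_0\}-y_0/(2n))_+$. Integrating the tail gives $\mathbb EY_i'\le\frac32\log(2n)$. If $\sum_iY_i>y_0$, then either some $Y_i>y_0$ or $\sum_iY_i'>y_0/2$. Therefore
$$\Pr\Big(\sum_iY_i>y_0\Big)\le\frac{3n}{2y_0}+\frac{3n\log(2n)}{y_0}\le\frac q2\le1-e^{-q}.\qquad\square$$

### E.3 Proof of Lemma 8

Restrict all quadratic forms to $W$, and let $Q=2K+\sum_iS_i$. The min–max principle for eigenvalues gives $\Phi(K')\le\Phi(Q)$. By Cauchy–Schwarz for the Frobenius inner product,
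$$\Phi(Q)^2=\big(\operatorname{tr}(K^{1/4}\cdot K^{-1/4}Q^{1/2})\big)^2\le\Phi(K)\operatorname{tr}(K^{-1/2}Q).$$
The mean minimizes the sum of squared distances. For demonstration $i$, this gives
$$\operatorname{tr}(K^{-1/2}S_i)\le\sum_t\|P(A_t-A^*)\|_{K^{-1/2}}^2\le2\sqrt d\,Y_iR.$$
Hence $\operatorname{tr}(K^{-1/2}Q)\le2\Phi(K)+2\sqrt d\,R\sum_iY_i$. □

### E.4 Completing the Proof

**The prior.** Let $W_0=\mathbb R^d$ in case (a) and $W_0=e_1^\perp$ in case (b). Draw $\theta=\frac34e_1+Z$, where $Z$ is centered Gaussian on $W_0$ with precision $J_0=256d\,I$. By (3),
$$\Pr(\theta\notin\Theta)\le\Pr(\|Z\|>1/4)\le e^{-3d}\le e^{-\beta}/4.\tag{5}$$

In case (b), draw an independent $N(0,n)$ offset for each demonstration and add it to all rewards of that demonstration. By baseline invariance, this changes no transcript, regret or estimate. In this case also define $\hat\theta=\frac34\hat u/\hat u_1$, with any value if $\hat u_1=0$.

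**The posterior.** Let $\mathcal F_j$ be generated by all internal randomness of the observer and the demonstrators, together with the rewards of rounds $1,\dots,j$. In case (b) these are the shifted rewards. Given the internal randomness, each action is a function of earlier rewards. The likelihood is therefore a product of Gaussian factors, and the posterior of $\theta$ given $\mathcal F_j$ is Gaussian. Call its precision $J_j$, a quadratic form on $W_0$.

Index the demonstrations of round $j$ by $i$. In case (a),
$$J_j=J_{j-1}+\sum_i\big(S_i+T\bar A_i\bar A_i^\top\big),$$
and we put $W_j=W_{j-1}\cap\{\bar A_1,\dots,\bar A_n\}^\perp$. In case (b), integrating out the offsets gives
$$J_j=J_{j-1}+\sum_i\Big(S_i+\frac T{1+nT}\bar A_i\bar A_i^\top\Big),$$
and we put $W_j=W_0$. Here the rank-one terms sum to at most $I\le J_{j-1}$.

Let $K_j$ be the restriction of $J_j$ to $W_j$. In both cases $K_j$ is $\mathcal F_j$-measurable, $\dim W_j\ge k$, and
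$$K_j\le2K_{j-1}+\sum_iS_i\quad\text{on }W_j.\tag{6}$$
Given $\mathcal F_j$ and the component of $\theta$ orthogonal to $W_j$, the remaining component is Gaussian with precision $K_j$.

**One round.** Put $\beta_j=2^{j-r-1}\beta$, so that $\sum_{j=1}^r\beta_j\le\beta$. The action sets of round $j$ are $\mathcal F_{j-1}$-measurable. Let $G_j$ be the event that their flatnesses at $\theta$, relative to $K_{j-1}$, sum to at most $8n\log(en)/\beta_j$. Applying Lemma 7 under the conditioning just described gives
$$\Pr(G_j\mid\mathcal F_{j-1})\ge e^{-\beta_j}.\tag{7}$$

Let $F$ be the event that some demonstration has regret greater than $R$. Put $x_j=\Phi(K_j)/(16d^{3/2})$, so that $x_0\le1$. On $G_j\setminus F$, Lemma 8 and (6) give
$$x_j^2\le2x_{j-1}\big(x_{j-1}+2^{r-j}\rho\big).\tag{8}$$

**The induction.** Define $U_j=8\cdot2^{r-j}\rho^{1-2^{-j}}$. The hypothesis $\rho\ge4^{2^r}$ implies $U_{j-1}\le2^{r-j}\rho$ for $1\le j\le r$. Hence
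$$2U_{j-1}\big(U_{j-1}+2^{r-j}\rho\big)\le4U_{j-1}2^{r-j}\rho=U_j^2.$$
Let $E_j=\{x_i\le U_i\text{ for all }i\le j\}\in\mathcal F_j$. Then $E_0$ is certain, and (8) shows that $E_{j-1}\cap G_j\subseteq E_j\cup F$. By (7),
$$\Pr(E_j\cup F)\ge\Pr(E_{j-1}\cap G_j)+\Pr(F\setminus E_{j-1})\ge e^{-\beta_j}\Pr(E_{j-1}\cup F).$$
Therefore $\Pr(E_r\cup F)\ge e^{-\beta}$. We have never conditioned on $F$ or $G_j$, so the Gaussian description of the posterior remains valid.

**The final error.** On every outcome, $\operatorname{tr}K_r\le256d^2+rnT$. By Cauchy–Schwarz, $x_r\le\sqrt{d^2+rnT}/d$. On $E_r$ we also have $x_r\le8\rho^{1-2^{-r}}$. Together these give
$$\frac{k^{3/2}}{4\Phi(K_r)}\ge4\mathcal E\qquad\text{on }E_r.$$
The estimate $\hat\theta$ is $\mathcal F_r$-measurable. Lemma 9, applied to the component of $\theta$ in $W_r$, gives $\Pr(\|\hat\theta-\theta\|>4\mathcal E\mid\mathcal F_r)\ge1/2$ on $E_r$. Thus
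$$\Pr\big(F\cup\{\|\hat\theta-\theta\|>4\mathcal E\}\big)\ge\Pr(F\setminus E_r)+\tfrac12\Pr(E_r)\ge\tfrac12e^{-\beta}.$$
By (5), this event has probability at least $e^{-\beta}/4$ under some fixed $\theta\in\Theta\cap(\frac34e_1+W_0)$. This proves (a).

In case (b), the direction $u=\theta/\|\theta\|$ has $u_1\ge3/4$, and $\theta=\frac34u/u_1$. If $\|\hat u-u\|\le\mathcal E$, then $\hat u_1\ge1/2$ and
$$\|\hat\theta-\theta\|\le\tfrac34\big(2+\tfrac83\big)\|\hat u-u\|\le4\mathcal E.$$
The contrapositive proves (b). □

## F Proofs of the Corollaries

**Corollary 1.** For the upper bounds, take $\Lambda$ to be a sufficiently large multiple of $\log T$ in Theorem 1 and Proposition 1. The regret is then $O(\sqrt{T\log T})$, and the failure probability is at most $e^{-4}<0.05$. Part 1 uses the plain version, with the $d$ segments spread over $d$ rounds when $r\ge d$. Part 2 uses the version with intercept.

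For the lower bounds, apply Theorem 2 with $\beta=1$. Here $\rho=T^{a+1/2+o(1)}$, with $a=0$ in part 1, and $e^{-1}/4>0.05$. □

**Corollary 2.** The assumptions give $r^*\le d/2$. For $r\le\lceil r^*\rceil$, Theorem 1 applies with $\Lambda=3C_0d$ once $C_1$ is large enough. It gives error $O((d/\sqrt T)^{1-2^{-r}})$.

For $r\le r^*-2$, apply Theorem 2(a) with $\beta=d$. We have $k\ge d/2$, $\rho=C_1\sqrt T/d\ge4^{2^r}$ and $e^{-d}/4>e^{-2d}$. This gives the matching lower bound. The count of rounds follows from the identity
$$\big(d/\sqrt T\big)^{1-2^{-r}}=\big(d/\sqrt T\big)\,2^{2^{r^*-r-1}}.\qquad\square$$
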